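# The constant term in Nemirovski's inequality for the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be a sum of independent, centered, square-integrable random vectors $X_1,\dots,X_n$ in $\mathbb R^d$. Massart and Rossignol proved that $\mathbb E\|S_n\|_\infty^2\le(2+8\ln(2d))v$, where $v=\mathbb E\max_j\sum_iX_{i,j}^2$ is the weak variance. We show that, as $d\to\infty$, the best constant in this inequality is

$$2\ln d-\ln\ln d-\ln\pi+2\gamma+O\big((\ln d)^{-1/7}\big),$$

where $\gamma$ is Euler's constant. The best constant in Nemirovski's original inequality for the maximum norm has the same expansion. No symmetry and no relation between $n$ and $d$ are assumed. We also show that, uniformly in $2\le p\le\infty$, the best weak variance constant of $\ell^p(\mathbb R^d)$ is asymptotically equivalent to $\mathbb E\|G\|_p^2$, where $G$ is a standard Gaussian vector.

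*Keywords and phrases:* Nemirovski's inequality, weak variance, maximal inequalities, Šidák's inequality, Gumbel distribution.

## 1. Introduction

Consider independent, centered, square-integrable random variables $X_1,\dots,X_n$ in a finite-dimensional Banach space $\mathbb B$, and write $S_n=\sum_iX_i$. With $t$ ranging over the dual unit ball, there are three natural notions of variance:

$$\sigma^2=\sup_{t}\sum_i\mathbb E\langle t,X_i\rangle^2,\qquad v=\mathbb E\sup_{t}\sum_i\langle t,X_i\rangle^2,\qquad V=\sum_i\mathbb E\|X_i\|^2 .$$

They satisfy $\sigma^2\le v\le V$. For $\mathbb B=\ell^p(\mathbb R^d)$, let $C(p,d)\le K(p,d)$ be the smallest constants such that

$$\mathbb E\|S_n\|_p^2\le C(p,d)\,V\qquad\text{and}\qquad \mathbb E\|S_n\|_p^2\le K(p,d)\,v$$

for all $n$ and all such variables. Put $\Gamma(p,d)=\mathbb E\|G\|_p^2$, where $G$ is standard Gaussian in $\mathbb R^d$.

Nemirovski [10] showed that $C(p,d)=O(p\wedge\ln d)$ for $p\ge2$. Dümbgen, van de Geer, Veraar and Wellner [5] proved that

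$$\Gamma(\infty,d)\le C(\infty,d)\le 2e\ln d-e\qquad(d\ge3),$$

where $\Gamma(\infty,d)\sim2\ln d$. For *symmetric* summands, the proof of their Lemma 3.6 gives the upper bound $2\ln d-\ln\ln d+O(1)$.

Massart and Rossignol [8] pointed out that $v$ can be much smaller than $V$. They proved $K(\infty,d)\le2+8\ln(2d)$, and noted that the bound $8\ln(2d)$ is implicit in [5]. They also proved $\mathbb E\|S_n\|^2\le1154\,dv$ in any space of dimension $d$, and asked what happens in $\ell^p(\mathbb R^d)$ for $2<p<\infty$. Related bounds for $\ell^p$ appear in [1, Section 13.5] and [7].

Our main result, Theorem 5.2, determines both constants for the maximum norm up to an additive error that tends to zero:

$$\Gamma(\infty,d)\le C(\infty,d)\le K(\infty,d)\le\Gamma(\infty,d)+O\big((\ln d)^{-1/7}\big). \tag{1.1}$$

Thus dropping symmetry and replacing $V$ by $v$ together cost only $o(1)$. Some error term is necessary, since $K(\infty,d)>\Gamma(\infty,d)$ for every $d\ge2$. Theorem 6.2 answers the question about $\ell^p$:

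$$\lim_{d\to\infty}\ \sup_{2\le p\le\infty}\Big|\frac{K(p,d)}{\Gamma(p,d)}-1\Big|=0. \tag{1.2}$$

The leading term $2\ln d$ can be reached by combining an exponential inequality of Delyon [3] with the bound $\operatorname{Var}\|S_n\|\le2v$ of [8]. At the precision of (1.1), however, both this variance bound and the union bound over coordinates lose too much. Gaussian approximation of $S_n$ is not available either, because it requires small summands (see [2] for sharp conditions).

We first replace the square of each coordinate by a sum of bounded independent terms. We then make only a small random fraction of these terms Gaussian. The fraction is small enough to leave the law of the maximum almost unchanged, and large enough to permit a conditional use of a Gaussian correlation inequality.

Section 2 collects the tools, and Section 3 deals with the square. Section 4 records the elementary facts on general finite-dimensional spaces and the lower bounds. Sections 5 and 6 prove (1.1) and (1.2). Section 7 lists remaining questions, and the auxiliary lemmas are proved in the appendix.

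## 2. Some exponential and Gaussian tools

The letters $c,C$ denote positive universal constants that may change from line to line. We write $g$ for a standard normal variable, $\varphi$ for its density and $\Phi$ for its distribution function.

The first lemma adds a remainder to the inequality $e^{y-y^2/6}\le1+y+y^2/3$ used by Delyon [3]. Set

$$\psi(y)=\max(y-y^2/6,\,-2),\qquad m(y)=y^2\wedge y^4,\qquad h(y)=1+y+y^2/3-e^{\psi(y)} .$$

Note that $|\psi|\le2$.

**Lemma 2.1.** *We have $h\ge c\,m$ on $\mathbb R$. Moreover, there is $\delta\in(0,1]$ such that $h(y)\ge y^4/72$ for $|y|\le\delta$.*

The second lemma is a form of Cramér's classical change of measure.

**Lemma 2.2.** *Let $W$ be a constant plus a finite sum of independent centered variables $w_i$. Suppose that $\sum_i\mathbb E|w_i|^3e^{|w_i|}\le A$ and $\operatorname{Var}W\ge b-A$, where $0<A\le b/20$. Then, for $t\in\mathbb R$ and $2\le\beta\le b/A$,*

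$$\mathbb P(W>t)\le\Big(1+\frac{CA}b\Big)\frac{\mathbb Ee^{W-t}}{\sqrt{2\pi b}},\qquad \mathbb Ee^{-\beta|W-t|}\le\frac C\beta\,\frac{\mathbb Ee^{W-t}}{\sqrt{2\pi b}} .$$

The third is a one-sided substitute for Šidák's inequality [11]. Its proof uses a barycenter argument in the spirit of Szarek and Werner [12], together with the centered exponential tilt of a half-line that appears in Mulgund's work [9].

**Lemma 2.3.** *There is $\varepsilon_0>0$ with the following property. Let $(\xi_j)_{j\le N}$ be any Gaussian vector, possibly degenerate or noncentered. If $p_j=\mathbb P(\xi_j>t)\le\varepsilon\le\varepsilon_0$ for all $j$, then*

$$\mathbb P\big(\max_j\xi_j\le t\big)\ge\exp\Big(-(1+C\sqrt\varepsilon)\sum_jp_j\Big).$$

Unless stated otherwise, $b$ will be larger than a suitable universal constant $b_0$, and

$$L=\ln b,\qquad \omega=\omega_b=\frac{e^{-b/2}}{\sqrt{2\pi b}} .$$

## 3. Removing the square

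Let $y_1,\dots,y_n$ be independent centered real variables with $\sum_i\mathbb Ey_i^2\le b$. Define

$$Y=\sum_iy_i,\qquad H=\sum_iy_i^2,\qquad q=\frac{H+2b}{3b},\qquad R=\frac12\Big(\frac{Y_+^2}b-bq\Big).$$

The next proposition controls the upper tail of $R$ by a sum of bounded independent variables.

**Proposition 3.1.** *There are an event $\mathcal E$ and a variable $T$ such that*

$$R\le\max(-L,\,T+b^{-1/3})\ \text{ outside }\mathcal E,\qquad \mathbb P(\mathcal E)+\mathbb E\big[(R+L)_+\mathbf 1_{\mathcal E}\big]\le\omega/b. \tag{3.1}$$

*Either $T\equiv-\infty$, or $T$ is a constant plus $\sum_iz_i$, where $z_i=\psi(y_i)-\mathbb E\psi(y_i)$, and*

$$\mathbb Ee^T\le e^{-b/2},\qquad\sum_i\mathbb E|z_i|^3\le CL\sqrt b,\qquad\operatorname{Var}T\ge b-CL\sqrt b. \tag{3.2}$$

*Proof.* Let $\Omega_0=\{R>-L\}$. Since $q\ge2/3$, on $\Omega_0$ we have

$$Y\ge b\sqrt q/2,\qquad H\le3bq\le12Y^2/b,\qquad R+L\le Y^2/b .$$

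*Step 1: very large values of $Y$.* Fix $x>0$, put $\tau=x/(2b)$, and let $\nu$ be the number of indices with $y_i>\tau$. On $\Omega_0\cap\{Y>x\}$, either $\sum_iy_i\mathbf 1_{y_i\le\tau}\ge x/2$ or $\sum_iy_i\mathbf 1_{y_i>\tau}\ge Y/2$.

The variables $y_i\mathbf 1_{y_i\le\tau}$ have nonpositive means. By Bennett's inequality, the first alternative therefore has probability at most $(4eb^2/x^2)^b$. In the second alternative, Cauchy–Schwarz gives $\nu H\ge Y^2/4$, so $\nu\ge b/48$. Since $\mathbb E\nu\le b/\tau^2$, Chernoff's bound gives probability at most $(192eb^2/x^2)^{b/48}$.

With $\Lambda^2=192e^{49}$, we get

$$\mathbb P(\Omega_0,\,Y>x)\le2e^{-b}(\Lambda b/x)^{b/24}\qquad(x\ge\Lambda b).$$

Put $\Omega_1=\Omega_0\cap\{Y\le\Lambda b\}$. Integration yields

$$\mathbb E\big[(1+Y^2)\mathbf 1_{\Omega_0\setminus\Omega_1}\big]\le Cb^2e^{-b}. \tag{3.3}$$

On $\Omega_1$ we have $q\le4\Lambda^2$ and $R+L\le\Lambda^2b$.

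*Step 2: localization.* With $\delta$ as in Lemma 2.1, define

$$D=b-\sum_i\mathbb Ey_i^2+\sum_i\mathbb E\,m(y_i),\qquad\kappa=\sum_i\mathbb E\,y_i^3\mathbf 1_{|y_i|\le\delta}.$$

Then $|\kappa|\le b$. By Cauchy–Schwarz and Lemma 2.1,

$$\kappa^2\le bD,\qquad\kappa^2\le72\,b\sum_i\mathbb Eh(y_i). \tag{3.4}$$

For $\theta\in\Theta=[1/(2\Lambda),2]$ and $|\eta|\le\eta_0=1/(48\Lambda^2)$, let

$$M(\theta,\eta)=\exp\big(\theta Y-\theta^2bq/2+\eta(H-b-\theta\kappa)\big).$$

Since $bq/2=H/6+b/3$, Lemma 2.1 applied to each $\theta y_i$ gives $\mathbb EM(\theta,0)\le e^{-cD}$. Moreover, uniformly in $\theta$ and $\eta$,

$$e^{\theta y-(\theta^2/6-\eta)y^2}\le1+\theta y+(\theta^2/3+\eta)y^2+\theta\eta\,y^3\mathbf 1_{|y|\le\delta}+Cm(y).$$

For $|y|\le\delta$ this is Taylor's formula. For $|y|>\delta$ it holds because the left side is bounded. As $\theta^2/3+\eta>0$, taking expectations and products gives $\mathbb EM(\theta,\eta)\le e^{CD}$.

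Set

$$Z=Y/\sqrt q-b,\qquad\Delta=H-b-\kappa/\sqrt q .$$

On $\Omega_1$ we have $Z>-b$ and $R=qZ(1+Z/(2b))$. If $Z<0$, this gives $R\le Z/3$. Hence $Z>-3L$ on $\Omega_1$.

On the same event, the interval $[q^{-1/2},q^{-1/2}+1/b]$ lies in $\Theta$, and $M(\theta,\eta)\ge c\,e^{b/2+Z+\eta\Delta}$ for $\theta$ in this interval. Integrating over $\Theta$, we obtain

$$\mathbb E\big[e^{Z+\eta\Delta}\mathbf 1_{\Omega_1}\big]\le Cbe^{-b/2}\sup_{\theta\in\Theta}\mathbb EM(\theta,\eta).$$

The choices $\eta=0$ and $\eta=\pm\eta_0$ give

$$\begin{aligned}\mathbb P(\Omega_1)&\le Cb^4e^{-b/2-cD},\\ \mathbb P(\Omega_1,\,Z>L^2)&\le Cb\,e^{-b/2-L^2},\\ \mathbb P(\Omega_1,\,|\Delta|>L^3)&\le Cb^4e^{-b/2+CD-\eta_0L^3}.\end{aligned} \tag{3.5}$$

If $D>L^2$, take $\mathcal E=\Omega_0$ and $T\equiv-\infty$. Then (3.1) follows from (3.3) and the first line of (3.5).

From now on assume $D\le L^2$, and take

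$$\Omega_2=\Omega_1\cap\{Z\le L^2,\ |\Delta|\le L^3\},\qquad\mathcal E=\Omega_0\setminus\Omega_2,\qquad T=\sum_i\psi(y_i)-\frac{5b}6+\frac{\kappa^2}{72b}.$$

The second part of (3.1) again follows from (3.3) and (3.5).

*Step 3: linearization.* By (3.4), $|\kappa|\le L\sqrt b$. On $\Omega_2$ we therefore have $H-b=O(L\sqrt b)$ and $q-1=O(L/\sqrt b)$. Substituting this into the definition of $\Delta$ gives $H-b=\kappa+O(L^3)$. Consequently

$$Y=(b+Z)\sqrt q=b+(H-b)/6+O(L^2)=b+\kappa/6+O(L^3).$$

It follows that, on $\Omega_2$,

$$R=Y-\frac H6-\frac{5b}6+\frac{(Y-b)^2}{2b}\le T+\frac{CL^4}{\sqrt b}\le T+b^{-1/3}.$$

This completes the proof of (3.1).

*Step 4: moments of $T$.* The remainder $h$ pays for the term $\kappa^2/(72b)$. Indeed, by (3.4),

$$\ln\mathbb Ee^T\le\frac b3-\sum_i\mathbb Eh(y_i)-\frac{5b}6+\frac{\kappa^2}{72b}\le-\frac b2 .$$

Next,

$$|\psi(y)|^3+|\psi(y)^2-y^2|\le C|y|\sqrt{m(y)},\qquad\sum_i\mathbb E|y_i|\sqrt{m(y_i)}\le\sqrt{bD}.$$

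Finally, $|\psi(y)-y|\le Cy^2$ gives $|\mathbb E\psi(y_i)|\le C(1\wedge\mathbb Ey_i^2)\le C\sqrt{\mathbb E\,m(y_i)}$. Hence $\sum_i\mathbb E|z_i|^3\le C\sqrt{bD}$ and $\operatorname{Var}T\ge b-C\sqrt{bD}-CD$. This proves (3.2). □

## 4. Finite-dimensional Banach spaces

In a general space, the constant $1154$ of [8, Theorem 4.1] can be replaced by $1$. This is the standard whitening argument, which we include to complete the picture.

**Proposition 4.1.** *If $\dim\mathbb B=d$, then $\mathbb E\|S_n\|^2\le d\sigma^2\le dv$. Moreover, $K(p,d)=d$ for $1\le p\le2$.*

*Proof.* Diagonalize the form $t\mapsto\mathbb E\langle t,S_n\rangle^2$ on $\mathbb B^*$. This gives a basis $t_1,\dots,t_d$ such that the variables $\langle t_k,S_n\rangle$ are orthonormal for $k\le r$ and vanish almost surely for $k>r$. If $t=\sum_ka_kt_k$ has norm at most one, then $\sum_{k\le r}a_k^2\le\sigma^2$. Thus $\|S_n\|^2\le\sigma^2\sum_{k\le r}\langle t_k,S_n\rangle^2$, and the first claim follows.

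For the second, take $X_i=\epsilon_ie_i$, $i\le d$, with independent uniform signs $\epsilon_i$ and the canonical basis $(e_i)$. Then $\|S_d\|_p^2=d^{2/p}$ and $v=d^{2/p-1}$. □

Rotating this example gives the lower bounds for $p\ge2$.

**Proposition 4.2.** *For $2\le p\le\infty$ we have $K(p,d)\ge\Gamma(p,d)$. The inequality is strict when $p=\infty$ and $d\ge2$.*

*Proof.* Let $X_i=\epsilon_iOe_i$, where $O$ is orthogonal. Then $v=1$. If $O$ is Haar distributed, $S_d$ is uniform on the sphere of radius $\sqrt d$. By homogeneity, the average over $O$ of $\mathbb E\|S_d\|_p^2$ is thus $\Gamma(p,d)$. For $p=\infty$ and $d\ge2$, this continuous function of $O$ equals $1<\Gamma(\infty,d)$ at the identity, so its maximum exceeds its average. □

## 5. The case $\mathbb B=\ell^\infty(\mathbb R^d)$

### 5.1. Maxima of bounded sums

The following proposition replaces the union bound. The dependence between coordinates is arbitrary.

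**Proposition 5.1.** *Let $N\omega\le1$, and let $z_1,\dots,z_n$ be independent centered vectors in $[-4,4]^N$. Let $T=a+\sum_iz_i$ with $a\in\mathbb R^N$, and suppose that each coordinate $T_j$ satisfies (3.2). Then, for all $t\in\mathbb R$,*

$$\mathbb P\big(\max_jT_j\le t\big)\ge\exp(-e^{-t})-CL^4b^{-1/6},\qquad\mathbb P\big(\max_jT_j>t\big)\le2e^{-t}.$$

*Proof.* Put $\rho=L^2/b$ and $\beta=b^{1/6}$. Let $\zeta_i$ be a centered Gaussian vector with the covariance of $z_i$, and let $I_i$ be Bernoulli with mean $\rho$. Take all these variables independent of each other and of the $z_i$. Define

$$w_i=(1-I_i)z_i+I_i\zeta_i,\qquad\widehat T=a+\sum_iw_i,\qquad T^{(i)}=a+\sum_{k<i}w_k+\sum_{k>i}z_k .$$

Since $|z_{i,j}|\le4$, each $\xi\in\{z_{i,j},\zeta_{i,j},w_{i,j}\}$ satisfies

$$\mathbb E|\xi|^3e^{|\xi|}\le C\,\mathbb E|z_{i,j}|^3. \tag{5.1}$$

These three variables have the same first two moments, and $\mathbb Ee^{z_{i,j}}\ge1$. Therefore

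$$\mathbb Ee^{w_{i,j}}\le\big(1+C\rho\,\mathbb E|z_{i,j}|^3\big)\mathbb Ee^{z_{i,j}}.$$

Deleting one summand does not increase the exponential moment, and lowers the variance by at most $16$. So Lemma 2.2 applies with $A=CL\sqrt b$ to each $W\in\{T_j,\widehat T_j,T_j^{(i)}\}$. For all real $s$, it gives

$$\mathbb P(W>s)\le(1+CL^3b^{-1/2})\,\omega e^{-s},\qquad\mathbb Ee^{-\beta|W-s|}\le C\omega e^{-s}/\beta. \tag{5.2}$$

Summing over $j$ proves the second assertion. For the first, fix $t\ge-\ln L$, so that $e^{-t}\le L$.

*Step 1: the maximum of $\widehat T$.* Given all the $I_i$ and $z_i$, the vector $\widehat T$ is Gaussian. Its coordinates have conditional means and variances

$$U_j=a_j+\sum_i(1-I_i)z_{i,j},\qquad\tau_j^2=\sum_iI_i\,\mathbb Ez_{i,j}^2 .$$

Let $p_j$ be the conditional probability that $\widehat T_j>t$. If $p_j>1/b$, then $U_j>t-\tau_j\sqrt{2L}$.

Boundedness gives $\ln\mathbb Ee^{z_{i,j}}\ge c\,\mathbb Ez_{i,j}^2$, so $\mathbb E[e^{U_j}\mid I]\le e^{-b/2-c\tau_j^2}$. By Markov's inequality,

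$$\mathbb P(p_j>1/b)\le e^{-b/2-t}\,\mathbb Ee^{\tau_j\sqrt{2L}-c\tau_j^2}\le e^{-b/2-t}\,b^C\,\mathbb Ee^{-c\tau_j^2/2}.$$

The last expectation equals

$$\prod_i\Big(1-\rho\big(1-e^{-c\,\mathbb Ez_{i,j}^2/2}\big)\Big)\le e^{-c'\rho b}=e^{-c'L^2}.$$

Hence $\mathbb P(\max_jp_j>1/b)\le1/b$. Apply Lemma 2.3 conditionally with $\varepsilon=1/b$, then Jensen's inequality and (5.2):

$$\begin{aligned}\mathbb P\big(\max_j\widehat T_j\le t\big)&\ge\exp\Big(-(1+Cb^{-1/2})\sum_j\mathbb P(\widehat T_j>t)\Big)-\frac1b\\&\ge\exp(-e^{-t})-CL^3b^{-1/2}.\end{aligned} \tag{5.3}$$

*Step 2: back to $T$.* We use Lindeberg's method; see [4, 2] for other randomized versions of it for maxima. The function $F(x)=\exp(-\sum_je^{\beta(x_j-t)})$ satisfies

$$\mathbf 1_{\max_jx_j\le t}-\sum_je^{-\beta|x_j-t|}\le F(x)\le\mathbf 1_{\max_jx_j\le t+L/\beta}+e^{-b}. \tag{5.4}$$

For a direction $\xi\in\mathbb R^N$, write $u_j=e^{\beta(x_j-t)}$ and $\Sigma_k=\sum_ju_j\xi_j^k$. Then

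$$\partial_\xi^3F(x)=\beta^3\big(-\Sigma_3+3\Sigma_1\Sigma_2-\Sigma_1^3\big)e^{-\Sigma_0}.$$

Use Hölder's inequality, then $\Sigma_0\ge u_j$ and $ue^{-u/2}\le C\min(u,1/u)$, to get

$$|\partial_\xi^3F(x)|\le\beta^3(1+3\Sigma_0+\Sigma_0^2)e^{-\Sigma_0}\sum_ju_j|\xi_j|^3\le C\beta^3\sum_je^{-\beta|x_j-t|}|\xi_j|^3 .$$

Let $\xi$ be $z_i$ or $\zeta_i$; both are independent of $T^{(i)}$. Conditioning on $\xi$ and using (5.2) and (5.1), we obtain for $0\le s\le1$

$$\mathbb E\big|\partial_\xi^3F(T^{(i)}+s\xi)\big|\le C\beta^2\omega e^{-t}\sum_j\mathbb E|z_{i,j}|^3 .$$

Replacing the summands one at a time gives

$$\mathbb EF(\widehat T)-\mathbb EF(T)=\rho\sum_i\mathbb E\big[F(T^{(i)}+\zeta_i)-F(T^{(i)}+z_i)\big].$$

The Taylor terms of order at most two cancel. Therefore

$$\big|\mathbb EF(\widehat T)-\mathbb EF(T)\big|\le C\rho\beta^2e^{-t}L\sqrt b\le CL^4b^{-1/6}.$$

Together with (5.2), (5.3) and (5.4), this yields

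$$\mathbb P\big(\max_jT_j\le t+L/\beta\big)\ge\exp(-e^{-t})-CL^4b^{-1/6}\qquad(t\ge-\ln L).$$

The function $\exp(-e^{-t})$ is increasing and $1$-Lipschitz, and equals $1/b$ at $t=-\ln L$. The first assertion follows for every $t$. □

### 5.2. The optimal constant

Write $S_{n,j}$ for the coordinates of $S_n$, and put $Q_j=\sum_iX_{i,j}^2$. By convexity, in $\ell^\infty(\mathbb R^d)$ we have $\sigma^2=\max_j\mathbb EQ_j$ and $v=\mathbb E\max_jQ_j$. Let $b_d$ be the solution of $2d\,\omega_b=1$. Taking logarithms shows that, as $d\to\infty$,

$$b_d=2\ln d-\ln\ln d-\ln\pi+O\Big(\frac{\ln\ln d}{\ln d}\Big). \tag{5.5}$$

**Theorem 5.2.** *There is a universal constant $C$ such that the following holds for every $d\ge2$, with $\varepsilon_d=C(\ln d)^{-1/7}$. If $X_1,\dots,X_n$ are independent, centered and square-integrable in $\ell^\infty(\mathbb R^d)$, then*

$$\mathbb E\|S_n\|_\infty^2\le\big(\Gamma(\infty,d)+\varepsilon_d\big)\frac{v+2\sigma^2}3, \tag{5.6}$$

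*and, for every $t\in\mathbb R$,*

$$\mathbb P\Big(S_{n,j}^2\le b_d\,\frac{Q_j+2\sigma^2}3+2t\sigma^2\ \text{ for all }j\le d\Big)\ge\exp(-e^{-t})-\varepsilon_d. \tag{5.7}$$

*In particular (1.1) holds, and as $d\to\infty$ both $C(\infty,d)$ and $K(\infty,d)$ equal*

$$2\ln d-\ln\ln d-\ln\pi+2\gamma+O\big((\ln d)^{-1/7}\big).$$

*Proof.* We may assume $\sigma=1$. By Proposition 4.1 and a suitable choice of $C$, we may also assume that $b=b_d$ is large.

Apply Proposition 3.1 to each of the $2d$ families $y_i=\pm\sqrt b\,X_{i,j}$. This gives triples $(R_k,T_k,\mathcal E_k)$ for $k\le2d$. Put

$$T_*=\max_kT_k,\qquad R_*=\max_kR_k=\frac12\max_j\Big(S_{n,j}^2-b\,\frac{Q_j+2}3\Big).$$

Proposition 5.1 applies to the vector formed by the finite $T_k$. So its conclusions hold for $T_*$, trivially so if no $T_k$ is finite.

By (3.1), $R_*\le\max(-L,T_*+b^{-1/3})$ outside an event of probability at most $1/b$. This proves (5.7) for $t\ge-L$. For $t<-L$, the right side of (5.7) is negative.

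For the expectation, (3.1) gives the pointwise bound

$$R_*\le\max(-L,T_*)+b^{-1/3}+\sum_k(R_k+L)_+\mathbf 1_{\mathcal E_k},$$

and the last sum has mean at most $1/b$. The Gumbel law, with distribution function $\exp(-e^{-t})$, has mean $\gamma$. Use the first bound of Proposition 5.1 on $[-L,L]$ and the second on $[L,\infty)$:

$$\mathbb E\max(-L,T_*)=-L+\int_{-L}^\infty\mathbb P(T_*>t)\,dt\le\gamma+CL^5b^{-1/6}.$$

Since $v\ge1$, we conclude that

$$\mathbb E\|S_n\|_\infty^2\le b\,\frac{v+2}3+2\,\mathbb ER_*\le\big(b+2\gamma+Cb^{-1/7}\big)\frac{v+2}3. \tag{5.8}$$

It remains to compare $b+2\gamma$ with $\Gamma(\infty,d)$. Mills' ratio gives

$$d\,\mathbb P(g^2>b+2t)=e^{-t}\big(1+O(L/b)\big)\qquad(|t|\le L),$$

and the left side is at most $e^{-t}$ for all $t\ge0$. Thus on $[-L,L]$ the distribution function of $(\|G\|_\infty^2-b)/2$ equals $\exp(-e^{-t})+O(L/b)$. This variable is at least $-b/2$, and it is below $-L$ with probability at most $e^{-b/2}$. Integration gives

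$$\Gamma(\infty,d)=b+2\gamma+O(L^2/b).$$

With (5.8), this proves (5.6), and hence the upper bound in (1.1).

The lower bound $C(\infty,d)\ge\Gamma(\infty,d)$ is [5, Example 1.2]: take the $X_i$ uniform on $\{-1,1\}^d$ and let $n\to\infty$. The expansion now follows from (5.5). □

## 6. The case $\mathbb B=\ell^p(\mathbb R^d)$

Write $v_p$ for the weak variance in $\ell^p(\mathbb R^d)$, and let $\mu_p=(\mathbb E|g|^p)^{1/p}$. By Stirling's formula, $\mu_p^2\sim p/e$ as $p\to\infty$. The definition of $v_p$ gives

$$v_\infty\le v_p,\qquad\mathbb E\max_i\|X_i\|_p^2\le v_p. \tag{6.1}$$

### 6.1. A bound in every dimension

**Proposition 6.1.** *There is a universal constant $C_0$ such that, for $2\le p<\infty$ and independent, centered, square-integrable $X_i$,*

$$\mathbb E\|S_n\|_p^2\le(C_0d)^{2/p}\mu_p^2\,v_\infty .$$

*Proof.* The case $p=2$ is clear, so let $p>2$. Normalize so that $\max_j\mathbb EQ_j=1$, and put $q_j=(Q_j+2)/3$. We claim that, for all $b>0$,

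$$\mathbb E(S_{n,j}^2-bq_j)_+\le C_0\,\mathbb E(g^2-b)_+. \tag{6.2}$$

For $b\le b_0$, the left side is at most $1$ and the claim is immediate. For $b>b_0$, apply Proposition 3.1 to $y_i=\pm\sqrt b\,X_{i,j}$. With Lemma 2.2, it gives $\mathbb ER_+\le\mathbb E(T+1)_++\omega/b\le C\omega$ for each sign. On the other hand, $\mathbb E(g^2-b)_+\ge\mathbb P(g^2>b+1)\ge c\,\omega$. This proves (6.2).

For $s>1$ and $x\ge0$ we have $x^s=s(s-1)\int_0^\infty(x-b)_+b^{s-2}\,db$. Taking $s=p/2$ and integrating (6.2), we get

$$\mathbb E\big[|S_{n,j}|^pq_j^{1-p/2}\big]\le C_0\mu_p^p .$$

With $q_*=\max_jq_j$, Hölder's inequality gives

$$\mathbb E\|S_n\|_p^2\le\mathbb E\Big[q_*^{1-2/p}\Big(\sum_j|S_{n,j}|^pq_j^{1-p/2}\Big)^{2/p}\Big]\le(\mathbb Eq_*)^{1-2/p}(C_0d)^{2/p}\mu_p^2 .$$

Finally, $1\le\mathbb Eq_*\le v_\infty$. □

### 6.2. The asymptotic constant

The factor $C_0^{2/p}$ disappears as $d\to\infty$, even when $p$ stays bounded, provided $v_\infty$ is replaced by $v_p$.

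**Theorem 6.2.** *Put $r=p\wedge2\ln d$. As $d\to\infty$, uniformly in $2\le p\le\infty$,*

$$K(p,d)\sim\Gamma(p,d)\sim\mu_r^2\,d^{2/r}.$$

For bounded $p$ we need the following one-dimensional fact, proved in the appendix.

**Lemma 6.3.** *For each $k$, let $(x_{k,i})_i$ be a finite family of independent centered variables with $\sum_i\mathbb Ex_{k,i}^2\le1$. Suppose that $(\sum_ix_{k,i}^2-1)_+\to0$ in probability and that $p_k\to p_0\in[2,\infty)$. Then, for every $A>0$,*

$$\limsup_k\mathbb E\Big[\Big|\sum_ix_{k,i}\Big|^{p_k}\wedge A\Big]\le\mu_{p_0}^{p_0}.$$

*Proof of Theorem 6.2.* It suffices to consider sequences with $d\to\infty$ and $p\to p_0\in[2,\infty]$. By Proposition 4.2, we only need an upper bound on $K$ and a lower bound on $\Gamma$.

*The case $p_0=\infty$.* Since $\|\cdot\|_p\le\|\cdot\|_r$ and $r\to\infty$, Proposition 6.1 and (6.1) give $K(p,d)\le(1+o(1))\mu_r^2d^{2/r}$.

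Fix $\varepsilon\in(0,1)$. The number of indices $j$ with $G_j^2\ge(1-\varepsilon)r$ is binomial, and the ratio of its mean to $de^{-r/2}\ge1$ tends to infinity. So, with probability tending to one,

$$\|G\|_p^2\ge(1-\varepsilon)r\,(de^{-r/2})^{2/p}=(1-\varepsilon)\frac re\,d^{2/r}.$$

The equality holds because either $p=r$ or $de^{-r/2}=1$. This gives the lower bound on $\Gamma$.

*The case $p_0<\infty$.* The law of large numbers gives $\Gamma(p,d)\ge(1-o(1))\mu_{p_0}^2d^{2/p}$. For the upper bound, take any sequence of families $(X_i)$ normalized by $v_p=1$.

We first show that few of the $Q_j$ exceed $1$ appreciably. Fix $\varepsilon\in(0,1/2]$, and put

$$f(x)=(x-1-\varepsilon)_+\wedge\varepsilon,\qquad F=\frac1d\sum_jf(Q_j).$$

Let $F_i$ be the same quantity with $X_i$ deleted. Then

$$0\le F-F_i\le d^{-1}\|X_i\|_2^2\le d^{-2/p}\|X_i\|_p^2,\qquad\sum_i(F-F_i)\le4 .$$

To check the last bound, fix a coordinate $j$. If $Q_j\le4$, use that $f$ is $1$-Lipschitz. If $Q_j>4$, at most one deletion changes $f(Q_j)$, because $f$ is constant on $[2,\infty)$.

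The Efron–Stein inequality and (6.1) now give

$$\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2\le4d^{-2/p}.$$

Since $\mathbb E\max_jQ_j\le1$, Markov's inequality gives $\mathbb P(F=0)\ge\varepsilon/(1+\varepsilon)$. As $(\mathbb EF)^2\,\mathbb P(F=0)\le\operatorname{Var}F$, we get $\mathbb EF\to0$. This holds for every such $\varepsilon$, so

$$\frac1d\sum_j\mathbb E\big[(Q_j-1)_+\wedge1\big]\to0 .$$

After discarding $o(d)$ coordinates, the terms of this average tend to zero uniformly. Fix $A>0$, and apply Lemma 6.3 to a remaining coordinate that maximizes $\mathbb E[|S_{n,j}|^p\wedge A]$. We obtain

$$\limsup\ \frac1d\sum_j\mathbb E\big[|S_{n,j}|^p\wedge A\big]\le\mu_{p_0}^{p_0}. \tag{6.3}$$

Fix $\varepsilon\in(0,1/2]$ again. By Proposition 6.1 with exponent $2p$, there is $B=B(\varepsilon,p_0)$ such that $d^{-1}\sum_j|S_{n,j}|^{2p}\le B$ with probability at least $1-\varepsilon/4$. Take $A=B/\varepsilon$. By (6.3) and Markov's inequality, for large $d$ the event

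$$\frac1d\sum_j\big(|S_{n,j}|^p\wedge A\big)\le(1+\varepsilon)\mu_{p_0}^{p_0}$$

has probability at least $\varepsilon/2$. Since $|x|^p\le(|x|^p\wedge A)+|x|^{2p}/A$, with probability at least $\varepsilon/4$ we have

$$\|S_n\|_p\le\lambda:=d^{1/p}\big((1+\varepsilon)\mu_{p_0}^{p_0}+\varepsilon\big)^{1/p}.$$

By [8, Proposition 3.2], $\operatorname{Var}\|S_n\|_p\le2v_p=2$. Chebyshev's inequality then gives $\mathbb E\|S_n\|_p\le\lambda+\sqrt{8/\varepsilon}$, and so

$$\mathbb E\|S_n\|_p^2\le\big(\lambda+\sqrt{8/\varepsilon}\big)^2+2 .$$

Divide by $d^{2/p}$, let $d\to\infty$, and then let $\varepsilon\to0$. □

In particular, for $p\ge2$ and large $d$, the ratio $K(p,d)/r$ is of order $d^{2/r}$. So $V$ can be replaced by $v$ with a constant of Nemirovski's order $p\wedge\ln d$ exactly when $p$ is at least of order $\ln d$. The sufficiency of this condition was observed in [8, Section 6].

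## 7. Perspective

We have not optimized the exponent $1/7$ or the universal constants, so the explicit bounds of [5, 8] remain the practical ones for moderate $d$. The difference $K(\infty,d)-\Gamma(\infty,d)$ is positive and tends to zero, but our argument does not give its true order. Nor does it decide whether $C(\infty,d)=\Gamma(\infty,d)$ for large $d$, since the rotations in Proposition 4.2 preserve $v$ but not $V$.

## Appendix

*Proof of Lemma 2.1.* We have $1+y+y^2/3\ge1/4>e^{-2}$, and

$$\frac d{dy}\Big[\ln\Big(1+y+\frac{y^2}3\Big)-y+\frac{y^2}6\Big]=\frac{y^3}{9(1+y+y^2/3)} .$$

Hence $h(y)>0$ for $y\ne0$, and $h(y)\sim y^4/36$ as $y\to0$. Also $h(y)\sim y^2/3$ as $|y|\to\infty$. Both claims follow by continuity. □

*Proof of Lemma 2.2.* Let $\widetilde{\mathbb P}$ have density $e^W/\mathbb Ee^W$. The $w_i$ remain independent under $\widetilde{\mathbb P}$. Fix $w=w_i$, and put $\alpha=\mathbb E|w|^3e^{|w|}$. Since $\mathbb Ee^w\ge1$, the centered third absolute moment of $w$ under $\widetilde{\mathbb P}$ is at most $8\alpha$.

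We claim that its variance under $\widetilde{\mathbb P}$ is at least $\mathbb Ew^2-9\alpha$. This is trivial if $\alpha>1$, because $\mathbb Ew^2\le\alpha^{2/3}$. If $\alpha\le1$, then $\nu=\mathbb Ew^2e^{|w|}\le\mathbb Ew^2+\alpha\le2\alpha^{2/3}$. Moreover,

$$\mathbb Ee^w\le1+\nu,\qquad|\mathbb Ewe^w|\le\nu,\qquad\mathbb Ew^2-\alpha\le\mathbb Ew^2e^w\le\nu .$$

So the new variance is at least $\mathbb Ew^2-\alpha-2\nu^2\ge\mathbb Ew^2-9\alpha$, as claimed.

Thus $W$ has variance at least $b-10A\ge b/2$ under $\widetilde{\mathbb P}$. By the Berry–Esseen theorem, every interval $J$ satisfies

$$\widetilde{\mathbb P}(W\in J)\le\frac{(1+CA/b)|J|+CA/b}{\sqrt{2\pi b}} .$$

If $k\ge0$ is a function whose superlevel sets are intervals, integration over the levels gives

$$\mathbb E\big[e^Wk(W)\big]\le\frac{\mathbb Ee^W}{\sqrt{2\pi b}}\Big[\Big(1+\frac{CA}b\Big)\int k+\frac{CA}b\sup k\Big].$$

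Take $k(x)=e^{-x}\mathbf 1_{x>t}$ for the first bound and $k(x)=e^{-x-\beta|x-t|}$ for the second. □

*Proof of Lemma 2.3.* Let $G$ be a standard Gaussian vector and $u_1,\dots,u_N$ unit vectors. For real $s_j$, put $t_j=s_j+\varphi(s_j)/\Phi(s_j)>0$ and $P=\{x:\langle u_j,x\rangle\le t_j\text{ for all }j\}$. We prove by induction on $N$ that

$$\mathbb P(G\in P)\ge\prod_j\Phi(s_j). \tag{A.1}$$

The case $N=0$ is trivial.

Let $\bar x=\mathbb E[G\mathbf 1_{G\in P}]$. Some $j$ satisfies $\langle u_j,\bar x\rangle\le0$. Otherwise $\bar x\ne0$ and $P+\lambda\bar x\supset P$ for all $\lambda\ge0$, whereas the derivative of $\mathbb P(G\in P+\lambda\bar x)$ at $\lambda=0$ is $-\|\bar x\|_2^2<0$. Fix such a $j$, drop it from the notation, and let $P'$ be the set defined by the other constraints.

Put $a=t-s=\varphi(s)/\Phi(s)$. On $(-\infty,t]$, the measure $\varphi(x-a)\,dx$ has mass $\Phi(s)$ and first moment zero. By Prékopa's theorem, the function

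$$k(x)=\mathbb P\big(G\in P'\mid\langle u,G\rangle=x\big)\,\frac{\varphi(x)}{\varphi(x-a)}$$

is log-concave. With $\bar k=\mathbb P(G\in P)/\Phi(s)>0$, we have

$$\int_{-\infty}^t(k(x)-\bar k)\varphi(x-a)\,dx=0,\qquad\int_{-\infty}^tx\,(k(x)-\bar k)\varphi(x-a)\,dx=\langle u,\bar x\rangle\le0. \tag{A.2}$$

Suppose that $k(x_0)>\bar k$ for some $x_0>t$, and let $x_*=\inf\{x:k(x)\ge\bar k\}$. The first identity in (A.2) gives $x_*<t$. Log-concavity then gives $k>\bar k$ on $(x_*,t]$, so $x_*$ is finite by the same identity. Since $k<\bar k$ on $(-\infty,x_*)$, we get

$$\int_{-\infty}^t(x-x_*)(k(x)-\bar k)\varphi(x-a)\,dx>0,$$

which contradicts (A.2). Hence $k\le\bar k$ on $(t,\infty)$, and

$$\mathbb P(G\in P')=\int_{\mathbb R}k(x)\varphi(x-a)\,dx\le\bar k=\frac{\mathbb P(G\in P)}{\Phi(s)}.$$

This proves (A.1).

To deduce the lemma, discard the indices with $p_j=0$ and standardize the other coordinates. The thresholds become $t_j=\Phi^{-1}(1-p_j)$. If $\varepsilon_0$ is small, these correspond to large parameters $s_j\in[t_j-1,t_j]$. Then $p_j'=1-\Phi(s_j)$ is small and satisfies

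$$p_j'\le p_j+2\varphi(s_j)^2\le p_j+C(p_j')^{3/2}.$$

Therefore $-\ln\Phi(s_j)\le(1+C\sqrt{p_j})\,p_j$, and (A.1) gives the result. □

*Proof of Lemma 6.3.* We pass freely to subsequences. Order each family by decreasing variance and pad it with zeros, so that $\mathbb Ex_{k,i}^2\le1/i$. We may assume that $x_{k,i}$ converges in law to some $\xi_i$ for each $i$. Take the $\xi_i$ independent. They are centered, and $\sum_i\mathbb E\xi_i^2\le1$. If $n_k\to\infty$ slowly enough, then in law

$$\Big(\sum_{i\le n_k}x_{k,i},\ \sum_{i\le n_k}x_{k,i}^2\Big)\longrightarrow\Big(\sum_i\xi_i,\ \sum_i\xi_i^2\Big).$$

Fix $\eta>0$. The number of indices $i>n_k$ with $|x_{k,i}|>\eta$ is a sum of independent Bernoulli variables with uniformly vanishing parameters, and its mean is at most $\eta^{-2}$. This mean tends to zero. Otherwise, along a subsequence, the count would converge to a nondegenerate Poisson variable. Such a variable exceeds $2/\eta^2$ with positive probability, contrary to the hypothesis. Consequently $\sum_{i>n_k}\mathbb P(|x_{k,i}|>\eta_k)\to0$ for some sequence $\eta_k\to0$.

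For $i>n_k$, put $x'_{k,i}=x_{k,i}\mathbf 1_{|x_{k,i}|\le\eta_k}$. By Cauchy–Schwarz, $\sum_i|\mathbb Ex'_{k,i}|\to0$. We may assume that $\sum_i\mathbb E(x'_{k,i})^2\to\tau^2$. Then $\sum_i(x'_{k,i})^2\to\tau^2$ in probability, since its variance is at most $\eta_k^2$. By the central limit theorem, $\sum_ix'_{k,i}\to\tau g$ in law.

Thus $\sum_ix_{k,i}$ converges in law to $\sum_i\xi_i+\tau g$, with $g$ independent of the $\xi_i$, and $\sum_i\xi_i^2+\tau^2\le1$ almost surely. By independence, the numbers $a_i=\operatorname{ess\,sup}|\xi_i|$ satisfy $\sum_ia_i^2+\tau^2\le1$. Each $\xi_i$ is dominated in the convex order by $a_i\epsilon_i$.

Haagerup's inequality [6] states that $\mathbb E|\sum_ia_i\epsilon_i|^{p}\le\mu_p^p(\sum_ia_i^2)^{p/2}$ for $p\ge2$. Approximate $\tau g$ by Rademacher sums and use Fatou's lemma to get

$$\mathbb E\Big|\sum_i\xi_i+\tau g\Big|^{p_0}\le\mu_{p_0}^{p_0}.$$

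Since $|x|^{p_k}\wedge A\to|x|^{p_0}\wedge A$ uniformly in $x$, the lemma follows. □
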